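# A Feasible Trust-Region Method Attaining the Largest Z-Eigenvalue of a Nonnegative Symmetric Tensor within a Factor $n^{\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hao, Cui and Dai proved that the cluster points of their feasible trust-region method are Z-eigenvectors satisfying the second-order necessary conditions. These conditions give no lower bound on the computed eigenvalue relative to the largest one. We add such a bound for symmetric tensors with nonnegative entries. For every fixed order $m\ge3$ and fixed $\varepsilon\in(0,1]$, we construct a starting point deterministically, in a number of arithmetic operations polynomial in the dimension $n$. From this point, the eigenvalue estimates converge to a Z-eigenvalue that is at least $n^{-\varepsilon}$ times the largest one. The second-order conditions are retained, and so is quadratic convergence under the second-order sufficient condition. The best earlier polynomial-time guarantee known to us for these tensors is of order $n^{-(m-2)/4}$. The degree of our polynomial cost bound grows rapidly with $m$ and $1/\varepsilon$, so the result is theoretical.

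**Key words:** *nonnegative symmetric tensor, largest Z-eigenvalue, feasible trust-region, approximation bound, entropy relaxation*

**Mathematics Subject Classification:** *15A18, 15A69, 90C55, 68W25*

## 1 Introduction

Eigenvalues of symmetric tensors were introduced by Qi [20] and Lim [18]. Tensors with nonnegative entries arise, for example, as adjacency tensors of weighted hypergraphs. The largest Z-eigenvalue of such a tensor is its spectral norm and determines its best rank-one approximation.

Let $\mathcal A=(a_I)$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$, where $I=(i_1,\dots,i_m)\in[n]^m$ and $[n]=\{1,\dots,n\}$. Write

$$\mathcal A(u_1,\dots,u_m)=\sum_I a_I\,(u_1)_{i_1}\cdots(u_m)_{i_m},\qquad \mathcal Ax^m=\mathcal A(x,\dots,x).$$

Leaving one or two arguments free gives the vector $\mathcal Ax^{m-1}$ and the matrix $\mathcal Ax^{m-2}$. A pair $(\lambda,x)$ is a Z-eigenpair if $\mathcal Ax^{m-1}=\lambda x$ and $\|x\|=1$, where $\|\cdot\|$ is the Euclidean norm. The largest Z-eigenvalue is

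$$\lambda_{\max}=\max\{\mathcal Ax^m:\ \|x\|=1\}.\tag{1.1}$$

Computing it is NP-hard even for nonnegative tensors of order four, by the Motzkin–Straus theorem [19].

Local algorithms for (1.1) include the shifted power method of Kolda and Mayo [15] and the feasible Newton methods of Li, Bai and Xu [17]. Hao, Cui and Dai [12] proposed the feasible trust-region method (FTR), a Riemannian trust-region method in the sense of [1]. They proved that its cluster points satisfy the second-order necessary conditions, and that it converges quadratically under the second-order sufficient condition. Later work on Newton-type and trust-region methods has weakened the local assumptions [21] and sharpened the complexity of reaching stationarity [13, 22].

Such results do not compare the limit with $\lambda_{\max}$. For instance, let $\mathcal Ax^m=x_1^m+\theta x_2^m$ with $0<\theta<1$. The second coordinate vector satisfies the second-order sufficient condition and has eigenvalue $\theta$, whereas $\lambda_{\max}=1$.

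Comparisons with $\lambda_{\max}$ have been obtained by approximation algorithms. For the spectral norm of a general tensor of fixed order, He, Li and Zhang [14] obtained a ratio of order $n^{-(m-2)/2}$, and So [23] improved it to $(\log n/n)^{(m-2)/2}$. For nonnegative tensors, Barak, Kelner and Steurer [4] gave a quasi-polynomial algorithm whose additive error is measured by a matrix norm. The closest earlier result is due to Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [7]. For nonnegative tensors they obtain a ratio of order $(q/n)^{(m-2)/4}$ in time $n^{O(q)}$, and hence a ratio of order $n^{-(m-2)/4}$ in polynomial time.

In this paper, we strengthen the global convergence theorem of [12] for nonnegative tensors. For fixed $m$ and $\varepsilon\in(0,1]$, we construct at polynomial cost a starting point from which every cluster point $x^*$ of FTR satisfies both the second-order necessary conditions and

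$$\mathcal A(x^*)^m\ \ge\ n^{-\varepsilon}\lambda_{\max}.\tag{1.2}$$

Thus the exponent $(m-2)/4$ is replaced by an arbitrarily small one. The starting point and the bound (1.2) are the new contributions. The trust-region iteration is that of [12], and we claim no new bound for tensors with entries of both signs.

The construction has two main features. The first is a concave maximization problem over distributions of indices on a finite tree. Its objective involves the entropy of the root given the nodes at which a branching random walk is negative. The second is a rounding inequality, obtained by moving the threshold of that walk, which holds for every feasible distribution.

Several ideas are borrowed. The entropy form of multilinear inequalities appears in [9], concave relaxations by conditional entropies in [11], and entropies defined by random orders on trees in [2]. Rounding by conditioning is used in [4], and trees with prescribed leaves are used to find dense subgraphs in [6]. Lemma 3.1 adapts the counting of labelled random graphs in [8, 24]. Lemma 3.2 adapts the shift argument for spatially coupled codes [16, 25] to distributions that need not have any Markov property.

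Section 2 presents the method. Section 3 proves the global and local convergence results, and Section 4 bounds the cost of the starting point. Section 5 contains concluding remarks.

## 2 The Feasible Trust-Region Method

From now on, $\mathcal A$ is symmetric, nonnegative and nonzero. Since $|\mathcal Ax^m|\le\mathcal A|x|^m$, where $|x|$ is taken componentwise, problem (1.1) has a nonnegative maximizer. We shall use Banach's theorem [3]: for every nonzero subspace $V\subseteq\mathbb R^n$,

$$\max_{u_j\in V,\ \|u_j\|=1}|\mathcal A(u_1,\dots,u_m)|=\max_{x\in V,\ \|x\|=1}|\mathcal Ax^m|.\tag{2.1}$$

In particular, $0<a_{\max}:=\max_I a_I\le\lambda_{\max}$.

We first recall the iteration of [12]. Put $f(x)=\mathcal Ax^m/m$ and $r(x)=x/\|x\|$. For a unit vector $x$, let

$$g(x)=\mathcal Ax^{m-1}-(\mathcal Ax^m)x,\qquad W(x)=(m-1)\mathcal Ax^{m-2}-(\mathcal Ax^m)\,\mathrm{Id}.$$

We call $x$ a *second-order point* if $g(x)=0$ and $d^{\mathrm T}W(x)d\le0$ for all $d\perp x$. The trial step $d_k$ at $x_k$ is a global solution of

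$$\max\Big\{Q_k(d)=g(x_k)^{\mathrm T}d+\tfrac12d^{\mathrm T}W(x_k)d:\ \ x_k^{\mathrm T}d=0,\ \|d\|\le\Delta_k\Big\}.\tag{2.2}$$

Fix $0<\sigma_0<\sigma_1<\sigma_2<1$. With $\rho_k=[f(r(x_k+d_k))-f(x_k)]/Q_k(d_k)$, the updates are

$$x_{k+1}=\begin{cases}r(x_k+d_k),&\rho_k\ge\sigma_0,\\ x_k,&\text{otherwise},\end{cases}\qquad
\Delta_{k+1}=\begin{cases}\Delta_k/4,&\rho_k\le\sigma_1,\\ \min(2,2\Delta_k),&\rho_k>\sigma_2,\\ \Delta_k,&\text{otherwise}.\end{cases}\tag{2.3}$$

We now construct the starting point. Given $\varepsilon\in(0,1]$, set

$$\ell=\lceil 2m/\varepsilon\rceil,\quad R=\ell^2+1,\quad\delta=\varepsilon/12,\quad\eta=\delta\,a_{\max}n^{-m/2-1}.\tag{2.4}$$

Let $\tilde{\mathcal A}$ be the tensor with positive entries $\tilde a_I=a_I+\eta$. Logarithms are natural, and $H$ denotes Shannon entropy.

**The tree.** Let $\Gamma$ be the set of words in the letters $1,\dots,m$ with no two equal consecutive letters. It is a group under concatenation with cancellation of every pair $jj$. Its identity is the empty word $o$. Joining $v$ to $vj$ by an edge of colour $j$ makes $\Gamma$ an $m$-regular tree, and left multiplication preserves edges and colours. Let $\Gamma_t$ be the set of words of length at most $t$.

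A *labelling* assigns an index in $[n]$ to each edge having an endpoint in $\Gamma_R$. For $v\in\Gamma_R$, let $X_{v,j}$ be the label of the edge of colour $j$ at $v$. Write

$$X_v=(X_{v,1},\dots,X_{v,m}),\qquad X_S=(X_v)_{v\in S}.$$

Let $\mathcal P$ be the set of probability distributions $p$ on labellings such that, for every $j$,

$$(X_v)_{v\in\Gamma_R\cap j\Gamma_R}\ \text{ and }\ (X_{jv})_{v\in\Gamma_R\cap j\Gamma_R}\ \text{ have the same law}.\tag{2.5}$$

These conditions are linear in $p$, so $\mathcal P$ is a polytope. It contains the uniform distribution.

**The relaxation.** Let $\xi_v$, $v\ne o$, be independent and uniform on $[-1,1]$. Let $h(v)$ be the sum of $\xi_w$ over the nonempty prefixes $w$ of $v$, with $h(o)=0$. For $S\subseteq\Gamma_R\setminus\{o\}$, define

$$\omega_S=\Pr\big(\{v\in\Gamma_R:\ h(v)<0\}=S\big).$$

These weights depend only on $m$ and $\varepsilon$. Our relaxation is

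$$\max_{p\in\mathcal P}\ \Phi(p),\qquad \Phi(p)=\mathbb E_p\log\tilde a_{X_o}+\sum_S\omega_S\,H_p(X_o\mid X_S).\tag{2.6}$$

Conditional entropy is concave in the joint distribution, so $\Phi$ is concave.

**The rounding.** Take a set $S\subseteq\Gamma_R\setminus\{o\}$ and a value $\chi$ of $X_S$ with positive probability under $p$. The associated *candidate* consists of the $m$ nonnegative unit vectors given by

$$(u_j)_i=\sqrt{p(X_{o,j}=i\mid X_S=\chi)},\qquad i\in[n],\quad j=1,\dots,m.\tag{2.7}$$

**Algorithm 1** FTR with an entropy start

**Step 0.** Choose $\varepsilon,\sigma_0,\sigma_1,\sigma_2$ and $\Delta_0\in(0,2]$. Find $p\in\mathcal P$ with $\Phi(p)\ge\max_{\mathcal P}\Phi-\delta$.

**Step 1.** Among the candidates (2.7), select one maximizing $\mathcal A(u_1,\dots,u_m)$.

**Step 2.** In a $(\delta/m)$-net of the unit sphere of $\operatorname{span}\{u_1,\dots,u_m\}$, select $y$ maximizing $|\mathcal Ay^m|$. Set $x_0=|y|$ and $k=0$.

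**Step 3.** Set $\lambda_k=\mathcal Ax_k^m$ and solve (2.2). If $Q_k(d_k)=0$, stop.

**Step 4.** Apply (2.3), increase $k$ by one and return to Step 3.

If the algorithm stops, then $x_k$ is a second-order point. In that case we regard the sequences $\{x_k\}$ and $\{\lambda_k\}$ as constant from then on.

## 3 Convergence Analysis

For a distribution $\mu$ on $[n]^m$ with marginals $\mu_1,\dots,\mu_m$, define

$$F(\mu)=H(\mu)-\frac12\sum_{j=1}^mH(\mu_j).$$

The first two lemmas compare $F$ with the entropy term of (2.6), one in each direction. Together they give the bound on the starting value.

### 3.1 Global convergence

A distribution $\mu$ defines a random labelling as follows. Draw $X_o$ from $\mu$. Moving away from the root, draw each $X_{vj}$ from $\mu$ conditioned on its $j$th coordinate being $X_{v,j}$, using fresh randomness. Denote the resulting law by $p_\mu$.

On a connected set $U$ of nodes, a consistent family $(I_v)_{v\in U}$ with all $\mu(I_v)>0$ has probability

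$$\prod_{v\in U}\mu(I_v)\Big/\prod_{\{v,vj\}\subseteq U}\mu_j\big((I_v)_j\big),$$

where each edge is counted once. All other families have probability zero. This expression is invariant under left multiplication, so $p_\mu\in\mathcal P$. It is also at most $\mu(I_v)$ for each $v$. Hence $p_\mu$ depends continuously on $\mu$, even where $\mu$ has zero entries.

**Lemma 3.1.** *For every distribution $\mu$ on $[n]^m$,*

$$\sum_S\omega_S\,H_{p_\mu}(X_o\mid X_S)\ \ge\ F(\mu).\tag{3.1}$$

*Proof.* By continuity, we may assume that $\mu$ is positive and rational. We shall estimate the entropy of the labels on a large random graph in two ways. This graph is used only in the proof.

Fix positive integers $q$ and $M$. A *type* is a tuple $(z,s_1,\dots,s_m)$, with height $z\in\mathbb Z/M\mathbb Z$ and increments $s_j\in\{\pm1,\dots,\pm q\}$. Let $V$ consist of $K$ nodes of each type, where $K\to\infty$ through integers for which $K\mu$ is integral. Let $C_j(z,s)$ be the class of nodes with height $z$ and $s_j=s$. Every class has $K'=K(2q)^{m-1}$ elements.

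A *wiring* $G$ specifies a bijection between $C_j(z,s)$ and $C_j(z+s,-s)$ for each $j$, each $z$ and each $s>0$. Every node $u$ then has one neighbour $u\cdot j$ of each colour, and so $u\cdot w$ is defined for all $w\in\Gamma$.

An *assignment* is a map $Y:V\to[n]^m$ that takes each value $I$ on exactly $K\mu(I)$ nodes of each type. It is *compatible* with $G$ if $Y_{u,j}=Y_{u\cdot j,j}$ for all $u$ and $j$. Choose $(G,Y)$ uniformly among the compatible pairs.

Firstly, we bound $H(Y\mid G)$ from below. By Stirling's formula, there are $\exp\{|V|(H(\mu)-o(1))\}$ assignments. Fix one of them and one pair of classes of colour $j$. The proportion of bijections that preserve the $j$th label is

$$\frac{\prod_i(K'\mu_j(i))!}{K'!}\ \ge\ e^{-K'H(\mu_j)}.$$

There are $|V|/(2K')$ pairs of classes of each colour. Since $H(G)$ is at most the logarithm of the number of wirings, we obtain

$$H(Y\mid G)\ \ge\ \log\frac{\#\{\text{compatible pairs}\}}{\#\{\text{wirings}\}}\ \ge\ |V|\big(F(\mu)-o(1)\big).\tag{3.2}$$

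Secondly, we bound it from above. Represent the heights by $0,\dots,M-1$, and order $V$ by height, breaking ties in a fixed way. Let $T_u$ be the set of $w\in\Gamma_R$ for which $u\cdot w$ has strictly smaller height than $u$. This set is determined by $G$ and $u$. The chain rule, followed by the removal of conditioning, gives

$$\begin{aligned}H(Y\mid G)&\le\sum_{u\in V}H\big(Y_u\mid G,(Y_{u\cdot w})_{w\in T_u}\big)\\&\le|V|\;H\big(Y_U\mid T_U,(Y_{U\cdot w})_{w\in T_U}\big),\end{aligned}\tag{3.3}$$

where $U$ is a uniform node independent of $(G,Y)$.

Finally, we identify the limit of the last entropy. Given $Y$, the wiring consists of independent uniform bijections between subclasses having the same $j$th label. Expose the nodes $U\cdot w$, $w\in\Gamma_R$, in order of increasing length of $w$. Only boundedly many nodes are exposed, and every subclass has size proportional to $K$. Hence each new neighbour is uniform in its subclass, up to an error $O(1/K)$ in total variation.

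For a uniform node in such a subclass, the remaining $m-1$ increments are independent and uniform. Its value is independent of them and has law $\mu$ conditioned on the $j$th label. Consequently, the law of $(Y_{U\cdot w})_{w\in\Gamma_R}$ tends to $p_\mu$, and in the limit these values are independent of the heights. In the limit, the root height is uniform, and the height increments along the tree are independent and uniform on $\{\pm1,\dots,\pm q\}$.

Let $\omega_S^{q,M}$ be the limiting probability that $T_U=S$. Entropy is continuous on finite alphabets, so (3.2) and (3.3) yield

$$F(\mu)\le\sum_S\omega_S^{q,M}H_{p_\mu}(X_o\mid X_S).$$

Let $M\to\infty$. The probability that a height in $\Gamma_R$ wraps around modulo $M$ tends to zero. Then let $q\to\infty$. The increments divided by $q$ converge in law to the uniform distribution on $[-1,1]$, and $\Pr(h(v)=0)=0$ for $v\ne o$. Thus the weights tend to $\omega_S$, which proves (3.1). □

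The next lemma is the main step. It uses no property of $p$ other than (2.5).

**Lemma 3.2.** *For every $p\in\mathcal P$, there is a set $S^*\subseteq\Gamma_R\setminus\{o\}$ such that*

$$H_p(X_o\mid X_{S^*})-\frac12\sum_{j=1}^mH_p(X_{o,j}\mid X_{S^*})\ \ge\ \sum_S\omega_SH_p(X_o\mid X_S)-\frac{m\log n}{\ell}.\tag{3.4}$$

*Proof.* For a fixed set $S$, abbreviate

$$\mathsf H(S)=H_p(X_o\mid X_S),\qquad \mathsf H_j(S)=H_p(X_{o,j}\mid X_S).$$

All expectations below are over random sets.

Let $B_j^t$ consist of the words in $\Gamma_t$ that begin with $j$. For $1\le t\le R$, $z\ge0$ and $y\in\mathbb R$, define

$$S^t(z)=\{v\in\Gamma_t:\ z+h(v)<0\},\qquad S_j^t(y)=\{v\in B_j^t:\ y+h(v)-h(j)<0\}.$$

The families $S_j^t(\cdot)$ for different $j$ are independent of each other and of $\xi_1,\dots,\xi_m$. Moreover,

$$S^t(z)=\bigcup_{j=1}^mS_j^t(z+\xi_j).\tag{3.5}$$

Put $\varphi_t(z)=\mathbb E\,\mathsf H(S^t(z))$. The sum on the right of (3.4) equals $\varphi_R(0)$, and $\varphi_t(0)\ge\varphi_R(0)$.

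We also need the entropy of an edge label, given sets on both sides of the edge. Let $\hat S_j^t(\cdot)$ be constructed from an independent copy of $h$. For $1\le s,t\le R$ and $y,z\in\mathbb R$, put

$$\psi_j^{s,t}(y,z)=\mathbb E\,\mathsf H_j\big(S_j^s(y)\cup j\hat S_j^t(z)\big).$$

This function takes values in $[0,\log n]$. It is nondecreasing in $y$ and $z$, and nonincreasing in $s$ and $t$. It vanishes if $y<0$ or $z<0$, because the conditioning set then contains $j$ or $o$.

Both $B_j^R$ and $jB_j^R$ lie in $\Gamma_R\cap j\Gamma_R$. Left multiplication by $j$ exchanges them and fixes the edge $\{o,j\}$. Therefore (2.5) gives

$$\psi_j^{s,t}(y,z)=\psi_j^{t,s}(z,y).\tag{3.6}$$

Define

$$c_t(z)=\sum_{j=1}^m\psi_j^{t,t}(z+1,z).$$

Then $0\le c_t\le m\log n$ and $c_{t+1}\le c_t$. Each $c_t$ is nondecreasing and vanishes for $z<0$.

Now let $1\le t\le R-1$ and $z\ge0$. Put $U_j=S^t(z)\setminus B_j^t$. This set is independent of $\xi_j$ and $S_j^t(\cdot)$, and it has the same law as $j\hat S_j^{t+1}(z)$. Hence, by (3.5) and monotonicity,

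$$\sum_j\mathbb E\,\mathsf H_j(S^t(z))=\sum_j\frac12\int_{z-1}^{z+1}\psi_j^{t,t+1}(y,z)\,dy\ \le\ c_t(z).\tag{3.7}$$

Next we differentiate $\varphi_t$. By (3.5),

$$\varphi_t(z)=\sum_{T_1,\dots,T_m}\mathsf H(T_1\cup\dots\cup T_m)\prod_{j=1}^m\frac12\int_{z-1}^{z+1}\Pr\big(S_j^t(y)=T_j\big)\,dy,$$

where $T_j$ ranges over the subsets of $B_j^t$. Thus $\varphi_t$ is Lipschitz, and for almost every $z>0$,

$$\varphi_t'(z)=\frac12\sum_j\mathbb E\Big[\mathsf H\big(S_j^t(z+1)\cup U_j\big)-\mathsf H\big(S_j^t(z-1)\cup U_j\big)\Big].$$

The difference $\mathsf H(S)-\mathsf H_j(S)=H_p(X_o\mid X_{o,j},X_S)$ does not increase when $S$ grows. Consequently,

$$\mathsf H(S)-\mathsf H(S')\ge\mathsf H_j(S)-\mathsf H_j(S')\qquad\text{whenever }S\subseteq S'.$$

Since $S_j^t(z+1)\subseteq S_j^t(z-1)$, we obtain

$$\begin{aligned}\varphi_t'(z)&\ge\frac12\sum_j\big[\psi_j^{t,t+1}(z+1,z)-\psi_j^{t,t+1}(z-1,z)\big]\\&\ge\frac12\big[c_{t+1}(z)-c_t(z-1)\big],\end{aligned}\tag{3.8}$$

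where the last line uses monotonicity in the superscripts and the symmetry (3.6).

Integrate (3.8) over $[0,Z]$, where $Z\in\{1,\dots,\ell\}$. Because $c_t$ vanishes at negative arguments,

$$\begin{aligned}\varphi_t(Z)-\varphi_t(0)&\ge\frac12\int_{Z-1}^Zc_t(z)\,dz-\frac12\int_0^Z(c_t-c_{t+1})(z)\,dz\\&\ge\frac12c_t(Z-1)-\frac12\int_0^\ell(c_t-c_{t+1})(z)\,dz.\end{aligned}$$

Together with (3.7), this gives

$$\mathbb E\Big[\mathsf H(S^t(Z))-\frac12\sum_j\mathsf H_j(S^t(Z))\Big]\ \ge\ \varphi_R(0)-\frac{c_t(Z)-c_t(Z-1)}2-\frac12\int_0^\ell(c_t-c_{t+1})(z)\,dz.$$

Average this inequality over $Z=1,\dots,\ell$ and $t=1,\dots,\ell^2$. The first error term telescopes in $Z$, and its average is at most $m\log n/(2\ell)$. The second telescopes in $t$, and its average is at most $\ell m\log n/(2\ell^2)$. The total loss is therefore at most $m\log n/\ell$. Hence some realization $S^*$ of one of the sets $S^t(Z)$ satisfies (3.4). □

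**Lemma 3.3.** *The starting point of Algorithm 1 satisfies $\mathcal Ax_0^m\ge n^{-\varepsilon}\lambda_{\max}$.*

*Proof.* Let $x\ge0$ solve (1.1), and define the distribution

$$\mu(I)=a_Ix_{i_1}\cdots x_{i_m}/\lambda_{\max}.$$

The equation $\mathcal Ax^{m-1}=\lambda_{\max}x$ shows that $\mu_j(i)=x_i^2$ for all $j$. Taking logarithms on the support of $\mu$ and averaging gives

$$\mathbb E_\mu\log a_I+F(\mu)=\log\lambda_{\max}.$$

Since $\tilde a_I\ge a_I$, Lemma 3.1 implies $\Phi(p_\mu)\ge\log\lambda_{\max}$. The distribution $p$ of Step 0 therefore satisfies

$$\Phi(p)\ge\log\lambda_{\max}-\delta.\tag{3.9}$$

Take $S^*$ from Lemma 3.2. Let $\nu$ be the law of $X_o$ given $X_{S^*}=\chi$, and let $(u_1,\dots,u_m)$ be the corresponding candidate. Jensen's inequality gives

$$\log\tilde{\mathcal A}(u_1,\dots,u_m)\ \ge\sum_{I:\,\nu(I)>0}\nu(I)\log\frac{\tilde a_I\prod_j\sqrt{\nu_j(i_j)}}{\nu(I)}=\mathbb E_\nu\log\tilde a_I+F(\nu).$$

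By (3.4), the mean of the right side over $\chi$ is at least $\Phi(p)-m\log n/\ell$. By (3.9) and (2.4), some candidate thus satisfies

$$\tilde{\mathcal A}(u_1,\dots,u_m)\ge e^{-\delta}n^{-\varepsilon/2}\lambda_{\max}.$$

For unit vectors, the values of $\tilde{\mathcal A}$ and $\mathcal A$ differ by at most $\eta n^{m/2}\le\delta n^{-\varepsilon/2}\lambda_{\max}$. The candidate selected in Step 1 consequently has

$$\mathcal A(u_1,\dots,u_m)\ge(1-2\delta)n^{-\varepsilon/2}\lambda_{\max}.$$

Let $\Lambda$ be the common value in (2.1) for the span of this candidate. Then $\Lambda\ge\mathcal A(u_1,\dots,u_m)$. For unit vectors $y,y'$ in the span, replacing one argument at a time shows that

$$|\mathcal Ay^m-\mathcal A(y')^m|\le m\Lambda\|y-y'\|.$$

Step 2 therefore gives

$$\mathcal Ax_0^m\ge(1-\delta)\Lambda\ge(1-\varepsilon/4)\,n^{-\varepsilon/2}\lambda_{\max}.$$

Finally, convexity on $[0,1]$ gives $2^{-\varepsilon/2}\le1-(1-2^{-1/2})\varepsilon\le1-\varepsilon/4$. Since $n\ge2$, the lemma follows. □

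We can now state the main result. Part (i) is the conclusion of [12, Theorem 3.5], and we include a standard argument for it (compare [10]). Parts (ii) and (iii) are the improvement.

**Theorem 3.4.** *Let $\mathcal A$ be a nonzero nonnegative symmetric tensor of order $m\ge3$ and dimension $n\ge2$, and let $\varepsilon\in(0,1]$. The sequence $\{\lambda_k\}$ generated by Algorithm 1 is nondecreasing and converges to a Z-eigenvalue $\lambda^*$. Moreover:*

*(i) Every cluster point of $\{x_k\}$ is a second-order point with eigenvalue $\lambda^*$, and $\|g(x_k)\|\to0$.*

*(ii) For every $k\ge0$,*

$$n^{-\varepsilon}\lambda_{\max}\le\lambda_k\le\lambda^*\le\lambda_{\max}.$$

*(iii) If every second-order point that does not solve (1.1) has eigenvalue below $n^{-\varepsilon}\lambda_{\max}$, then $\lambda^*=\lambda_{\max}$ and every cluster point solves (1.1).*

*Proof.* By (2.3), the bounded sequence $\{\lambda_k\}$ is nondecreasing. It therefore converges, and (ii) follows from Lemma 3.3.

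For (i), we may assume that the algorithm does not stop. If $d\perp x_k$, then $f(r(x_k+d))=(1+\|d\|^2)^{-m/2}f(x_k+d)$. Taylor expansion gives a constant $\beta$, independent of $k$, such that

$$|f(r(x_k+d))-f(x_k)-Q_k(d)|\le\beta\|d\|^3\qquad(\|d\|\le2).\tag{3.10}$$

Also, $\|r(x_k+d)-x_k\|\le\|d\|$.

Suppose that a cluster point $x^*$ is not a second-order point. If $g(x^*)\ne0$, consider a step along $g(x_k)$. Otherwise, consider a step along a tangent direction of positive curvature, with its sign chosen so that the linear term is nonnegative. In both cases there are $c>0$ and $\bar\Delta\in(0,1]$ such that

$$Q_k(d_k)\ge c\min(\Delta_k,\bar\Delta)^2\qquad\text{whenever }\|x_k-x^*\|\le2\bar\Delta.$$

Decrease $\bar\Delta$ so that $\beta\bar\Delta/c<1-\sigma_2$. By (3.10), every iteration in this ball with $\Delta_k\le\bar\Delta$ is accepted and doubles the radius.

Take any $k$ with $\|x_k-x^*\|\le\bar\Delta$. If $\Delta_k\le\bar\Delta/2$, the radius doubles until it lies in $(\bar\Delta/2,\bar\Delta]$. Meanwhile the iterates move by less than $\bar\Delta$, so the next step is also accepted. If $\Delta_k>\bar\Delta/2$, rejections can occur only while the radius exceeds $\bar\Delta$, and they leave the iterate unchanged.

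In either case, a step is accepted from within the ball with radius greater than $\bar\Delta/4$. It increases $f$ by at least $\sigma_0c\bar\Delta^2/16$. Since $k$ can be arbitrarily large, this contradicts the convergence of $f(x_k)$.

Thus every cluster point is a second-order point. Its eigenvalue is $\lambda^*$ by continuity, and compactness gives $\|g(x_k)\|\to0$. Finally, (iii) follows from (i) and (ii). □

### 3.2 Local quadratic convergence

The local rate of [12, Theorem 3.9] does not depend on the choice of $x_0$. We give the short proof for completeness.

**Assumption 3.5.** Some cluster point $x^*$ of $\{x_k\}$ satisfies $d^{\mathrm T}W(x^*)d<0$ for all nonzero $d\perp x^*$.

**Theorem 3.6.** *Under the hypotheses of Theorem 3.4 and Assumption 3.5, the whole sequence converges to $x^*$, with*

$$\mathcal A(x^*)^m\ge n^{-\varepsilon}\lambda_{\max}\qquad\text{and}\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

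*Proof.* The bound on the value is contained in Theorem 3.4, and we may assume that the algorithm does not stop.

There are $\gamma>0$ and a neighbourhood $U$ of $x^*$ on the sphere such that $d^{\mathrm T}W(x)d\le-\gamma\|d\|^2$ for $x\in U$ and $d\perp x$. After shrinking $U$, the quantities $\|g(x)\|$ and $(f(x^*)-f(x))^{1/2}$ are both bounded above and below by positive multiples of $\|x-x^*\|$.

For $x_k\in U$, the step $d_k$ maximizes a strongly concave function over a convex set containing zero. Hence

$$\tfrac\gamma2\|d_k\|^2\le Q_k(d_k)\le\|g(x_k)\|\,\|d_k\|,\tag{3.11}$$

so $\|d_k\|=O(\|x_k-x^*\|)$. For every sufficiently small $\tau>0$, a step from the set $\{x\in U:f(x)\ge f(x^*)-\tau\}$ therefore remains in $U$. By monotonicity it remains in the same set. The sequence enters each such set, so $x_k\to x^*$.

By (3.10) and (3.11), $\rho_k\to1$. The radius is then bounded away from zero, while $d_k\to0$. Eventually $d_k$ is an interior solution of (2.2), so

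$$g(x_k)+P_kW(x_k)d_k=0,\qquad P_k=\mathrm{Id}-x_kx_k^{\mathrm T}.$$

Taylor expansion now gives

$$g(x_{k+1})=g(x_k)+P_kW(x_k)d_k+O\big(\|g(x_k)\|\|d_k\|+\|d_k\|^2\big)=O(\|x_k-x^*\|^2).$$

Since $\|x_{k+1}-x^*\|=O(\|g(x_{k+1})\|)$, the rate follows. □

## 4 Computational Cost

Steps 3 and 4 cost the same as an iteration of the original method. It remains to bound the cost of the starting point. We count real arithmetic operations, comparisons, square roots and logarithms.

We use the following form of the ellipsoid bound [5, Section 5.2]. Suppose that a compact convex set in $\mathbb R^d$ lies in a given unit ball and contains a ball of radius $\varrho$. Let a differentiable concave function have oscillation at most $\Omega$ on this set. Then a feasible point whose value is within $\zeta$ of the maximum can be found in $O(d^2\log(2+\Omega/(\varrho\zeta)))$ steps. Each step uses one separation test, at most one evaluation of the function and its gradient, and $O(d^2)$ further operations.

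**Theorem 4.1.** *For fixed $m\ge3$ and $\varepsilon\in(0,1]$, Steps 0–2 of Algorithm 1 can be carried out deterministically in at most $C\,n^{O(D)}$ operations, where $C$ depends only on $m$ and $\varepsilon$, and*

$$D=m\sum_{t=0}^R(m-1)^t,\qquad R=\lceil2m/\varepsilon\rceil^2+1.$$

*In particular, their cost is polynomial in $n$ and independent of the entries of $\mathcal A$.*

*Proof.* There are $D$ labelled edges, so $p$ has $N=n^D$ coordinates. The weights $\omega_S$ are normalized volumes of rational polytopes and can be computed at a cost depending only on $m$ and $\varepsilon$.

The polytope $\mathcal P$ is described by nonnegativity and at most $mN+1$ linear equations. We work in orthonormal coordinates on the affine space defined by these equations. Let $\bar p$ be the uniform distribution. In this space, $\mathcal P$ contains the ball of radius $1/N$ about $\bar p$ and lies in the unit ball about $\bar p$. The oscillation of $\Phi$ on $\mathcal P$ is at most

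$$\Omega=m\log n+\log\big(1+n^{m/2+1}/\delta\big).$$

Put $\tau=\delta/(2\Omega)$ and $\mathcal P'=(1-\tau)\mathcal P+\tau\bar p$. By concavity,

$$\max_{\mathcal P'}\Phi\ge\max_{\mathcal P}\Phi-\delta/2.$$

Within the affine space, $\mathcal P'$ is defined by requiring every coordinate of $p$ to be at least $\tau/N$. It contains a ball of radius $\tau/N$, and $\Phi$ is smooth on it. Separation, and evaluation of $\Phi$ and its gradient, take $C\,N^{O(1)}$ operations. The ellipsoid bound with $\zeta=\delta/2$ therefore implements Step 0 within the stated cost.

Step 1 examines at most $2^{|\Gamma_R|}N$ candidates, each at cost $C\,N^{O(1)}$. The subspace in Step 2 has dimension at most $m$, so the net can be chosen with a size depending only on $m$ and $\varepsilon$. □

The exponent $D$ is far too large for practical computation, and we report no numerical experiments. Theorem 4.1 does not bound the number of trust-region iterations needed to reach a prescribed residual. The approximation guarantee requires no such bound, since it holds at every iterate.

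## 5 Conclusions

For nonnegative symmetric tensors of any fixed order $m\ge3$, we have added an approximation guarantee to the convergence theory of the feasible trust-region method. For every fixed $\varepsilon\in(0,1]$, a starting point of polynomial cost ensures that the limiting Z-eigenvalue is at least $n^{-\varepsilon}\lambda_{\max}$. All cluster points remain second-order points, and convergence remains quadratic under the second-order sufficient condition.

Nonnegativity is essential to our proof, because it turns a maximizer into a probability distribution on the entries of the tensor. We leave open whether the cost exponent can be reduced to a practical size, and whether a polylogarithmic approximation factor can be attained in polynomial time.
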